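# Four Samples per Environment: The Exact Price of Invariant Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning looks for features $X_{\rm inv}$ that relate to the label in the same way in every environment. When the distribution of these features also changes, a case known as *invariant covariate shift*, weighted risk invariance compensates with their density in each environment. Obtaining that density requires large environments, and it requires the very features being sought. We determine exactly how much of each environment must be seen. Under arbitrary injective mixing, two labeled and two unlabeled samples per environment determine the same invariant/spurious decompositions as infinitely many samples do. Under overlap and diversity conditions, they identify the invariant predictor. Three labeled samples do not: an arbitrarily small invariant covariate shift can reduce every learner to chance. Without the shift, two labeled samples are necessary and sufficient. We also give an estimator that uses no densities. For binary labels and discrete spurious features, it attains the rate of an oracle that observes $X_{\rm inv}$.

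## 1 Introduction

A predictor that relies on spurious correlations can fail badly when they change. Invariant learning uses several training environments to find the relations that do not change (Arjovsky et al., 2019). Its identification theory counts environments and treats the distribution of each as known. Yet an environment is often a patient, a user or a camera. There are then many environments, each supplying only a few examples.

Small environments look especially troublesome when the invariant features shift too. Wong et al. (2024) showed that such a shift misleads risk invariance, and they repaired it with *weighted risk invariance* (WRI). Their weights are the environment-specific densities of the invariant features. Their guarantee covers linear regression with the true weights, and they leave guarantees for learned weights open. With a few samples per environment, the weights cannot be estimated even if the features are known.

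We show that the densities are unnecessary, and we find the minimal data that replaces them. Our contributions are as follows.

- **Four samples are as good as infinitely many.** Two labeled and two unlabeled samples per environment determine every valid decomposition into invariant and spurious features. This holds for classification and regression, with no linearity, smoothness or overlap (Theorem 1).
- **The threshold is exact.** With $n_L$ labeled and $n_U$ unlabeled samples per environment, the invariant predictor is identified if and only if $n_L\ge2$ and $n_L+n_U\ge4$. Without invariant covariate shift, the condition is just $n_L\ge2$ (Theorem 2).
- **At the threshold, the oracle rate is attainable.** For binary labels and discrete spurious features, $N$ groups of four give squared error $O(\log|\mathcal H|/N)$ over a class $\mathcal H$ (Theorem 3). Continuous spurious features admit a polynomial rate (Theorem 4). Neither bound depends on the dimension of $X_{\rm inv}$ or the smoothness of its densities.

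## 2 Preliminaries

### 2.1 Domain generalization from small environments

All spaces are standard Borel and all maps are Borel. The label space $\mathcal Y$ carries a finite reference measure $\nu$, such as counting measure for classification or a Gaussian measure for regression.

An environment $e$ is a distribution $p_e$ on $\mathcal X\times\mathcal Y$. Environments are drawn from a law $\Pi$, and $\bar p=\mathbb E_{e\sim\Pi}\,p_e$ is the pooled distribution. We use the same symbols for marginals.

An *$(n_L,n_U)$-group* consists of $n_L$ labeled and $n_U$ unlabeled independent samples from a single $e\sim\Pi$. The learner sees independent groups and is not told which environment produced each one.

### 2.2 The causal model

We use the model of Wong et al. (2024, Assumption 1), writing $Z$ for $X_{\rm inv}$ and $S$ for $X_{\rm spu}$.

**Definition 1.** A *splitting* $d$ consists of an injective map $x\mapsto(z,s)$ and a conditional density $q(y\mid z)$ with respect to $\nu$. It *explains* $p_e$ if
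$$p_e(dz,ds,dy)=p_e(dz)\;q(y\mid z)\,\nu(dy)\;p_e(ds\mid y).\tag{1}$$
It explains $\Pi$ if it explains $\Pi$-almost every environment, and we then call $(\Pi,d)$ a *coupling*. The coupling is *shift-free* if $p_e(dz)$ is almost surely constant. Its *invariant predictor* is $x\mapsto q(\cdot\mid z)$. For binary labels we write $f^*(x)=q(1\mid z)$.

The mixing of $Z$ and $S$ into $X$ is unknown and arbitrary. The shifts in $p_e(dz)$ and $p_e(ds\mid y)$ may depend on each other in any way.

### 2.3 Invariant learning under covariate shift

Even with unlimited data, identification needs environments that overlap and spurious correlations that vary.

**Definition 2.** A coupling is *regular* if it satisfies two conditions.

- *Overlap.* Almost every $p_e$ has the same null sets as $\bar p(dx)\,\nu(dy)$.
- *Diversity.* Let $p_e(s\mid y)$ be a jointly measurable positive density with respect to $\bar p(ds)$. For all distinct $s,s'$ in a set of full measure, the function
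$$(e,y)\mapsto\log p_e(s\mid y)-\log p_e(s'\mid y)$$
is not almost everywhere of the form $a(e)+b(y)$.

For binary labels, put
$$\lambda_e(s)=\log\frac{p_e(s\mid 1)}{p_e(s\mid 0)},\qquad D_e(s,s')=\lambda_e(s)-\lambda_e(s').$$
Diversity then says that $D_e(s,s')$ varies with $e$. In the regression model of Wong et al., $S\mid Y\sim\mathcal N(\mu_eY,\Sigma_e)$. There, diversity says that $\Sigma_e^{-1}\mu_e$ is not confined to an affine hyperplane.

We say that $(n_L,n_U)$-groups *identify* the invariant predictor in a family of couplings if any two members with the same group law have the same invariant predictor almost everywhere.

## 3 Density-free generalization

### 3.1 Weighting with an unlabeled sample

WRI compares two environments at one value of $z$, weighting each by the density of the other. We instead compare two values of $z$ in one environment. Equation (1) gives
$$q(y\mid z')\,p_e(dz')\;p_e(dz,ds,dy)=q(y\mid z)\,p_e(dz)\;p_e(dz',ds,dy).\tag{2}$$
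The weight $p_e(dz')$ need not be estimated, because an unlabeled sample integrates against it exactly.

**Proposition 1.** *Let $(X,Y)$ and $X'$ be independent samples from $p_e$. A splitting explains $p_e$ if and only if, for all bounded $\chi$ and $\varphi$,*
$$\mathbb E\Big[\chi(Y)-\int\chi(y)\,q(y\mid Z)\,\nu(dy)\Big]=0,\tag{3}$$
$$\mathbb E\Big[\frac{q(Y\mid Z')}{q(Y\mid Z)+q(Y\mid Z')}\big(\varphi(Z,Z',S,Y)-\varphi(Z',Z,S,Y)\big)\Big]=0,\tag{4}$$
*where $0/0=0$.*

Violations of (4) can cancel when averaged over environments. Their squares cannot, and a square is the mean of a product of two independent copies.

**Theorem 1.** *Let $\Pi$ and $\tilde\Pi$ be any two laws of environments.*

*(a) If their $(2,2)$-groups have the same law, then exactly the same splittings explain them.*

*(b) If their $(2,0)$-groups have the same law, then exactly the same splittings form shift-free couplings with them.*

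So any conclusion about splittings that follows from complete knowledge of every environment already follows from groups of four. By contrast, no finite group size determines $\Pi$ itself (Vandermeulen and Scott, 2019).

### 3.2 Finding the exact group size

**Theorem 2.**

*(a) In the family of regular couplings, $(n_L,n_U)$-groups identify the invariant predictor if and only if $n_L\ge2$ and $n_L+n_U\ge4$.*

*(b) In the family of regular shift-free couplings, they identify it if and only if $n_L\ge2$.*

*Sufficiency holds for all $\mathcal X$ and $\mathcal Y$. Necessity is witnessed by finite $\mathcal X$ and binary labels.*

With three samples, the failure can be complete.

**Proposition 2.** *For every $t\in(0,1/4]$ and $\epsilon\in(0,1/2)$, there are two regular couplings on $\{\pm1\}^5\times\{0,1\}$ with the following properties.*

1. *Their $(3,0)$-groups have the same law.*
2. *In each, $|p_e(z)/\bar p(z)-1|\le t$, and the mechanisms $p_e(z)$ and $p_e(s\mid y)$ are drawn independently.*
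3. *Each splitting explains a test environment in which its invariant classifier has error $\epsilon$. The errors of any one classifier on these two test environments sum to $1$.*

A learner given any number of triples therefore has expected test error at least $1/2$ in one of the two couplings.

### 3.3 Comparison to other invariant learning methods

**Comparison to WRI.** In the first coupling of Proposition 2, a spurious coordinate $v$ satisfies $p_e(z,v,y)=p_e(z)q(y\mid z)n(v\mid y)$ for a fixed kernel $n$. Every predictor based on $(z,v)$ therefore satisfies WRI with the true weights. WRI accepts these predictors even with unlimited data, whereas groups of four identify $f^*$.

**Comparison to IRM and REx.** In the same example, $\mathbb E[Y\mid z,v]$ is the same function in all environments and has the same risk in all of them. It meets the constraints of IRM (Arjovsky et al., 2019) and REx (Krueger et al., 2021), and it has lower training loss than $f^*$. Identity (4) is stronger because it also tests the conditional independence in (1).

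### 3.4 Implementation

Now let labels be binary. We give an estimator that models only the predictor and a decoder of the spurious feature.

Let $\mathcal H$ be a finite class of pairs $h=(f,\psi)$, with $f:\mathcal X\to[\kappa,1-\kappa]$ and $\psi:\mathcal X\to[K]$. Write $\ell=\operatorname{logit}f$, and let $\operatorname{sig}$ be the logistic function. In a group of four labeled samples, subscripts denote evaluation, so that $\ell_1=\ell(X_1)$.

For a candidate $h$ and a challenger $\tilde h$, define
$$\xi_{ij}(\theta)=\mathbf 1\{Y_i\ne Y_j\}\,(Y_i-\operatorname{sig}\theta),\qquad \Delta=(\ell_1-\ell_2)-(\tilde\ell_1-\tilde\ell_2),$$
$$W=\xi_{12}(\ell_1-\ell_2)\cdot\xi_{34}(\tilde\ell_3-\tilde\ell_4+\Delta).\tag{5}$$
If the candidate is correct and $S_1=S_2$, then $W$ has conditional mean zero. If the challenger is correct and $(S_3,S_4)=(S_1,S_2)$, its conditional mean is a positive multiple of a square. Both facts hold given the features, so covariate shift cannot disturb them.

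**Step 1: find the spurious feature.** Put
$$I=\mathbf 1\{\psi_1=\psi_2,\ \tilde\psi_1\ne\tilde\psi_2\},\qquad J=\mathbf 1\{\tilde\psi_3=\tilde\psi_1,\ \tilde\psi_4=\tilde\psi_2\}.$$
For an offset $\gamma>0$, let
$$G(h,\tilde h)=\sum_{\rm groups}I\,(JW-\gamma).$$
Let $\hat\psi$ be the decoder of a minimizer of $\max_{\tilde h}G(h,\tilde h)$.

**Step 2: filter and fit.** Keep the groups with $\hat\psi_1=\hat\psi_2$ and $Y_1=Y_3\ne Y_2$. Among the predictors in $\mathcal H$, let $\hat f$ minimize $\sum(Y_1-f(X_1))^2$ over the kept groups.

## 4 Finite-sample guarantees

We observe $N$ independent $(4,0)$-groups. Group $i$ may draw its environment from its own law $\Pi_i$, and we set $\Pi=\frac1N\sum_i\Pi_i$. This includes the usual setting of a few large, fixed environments, each cut into groups of four. The norm $\|\cdot\|$ is that of $L^2(\bar p)$.

### 4.1 Discrete spurious features

**Theorem 3.** *Suppose that $S=\psi^*(X)\in[K]$ and $(f^*,\psi^*)\in\mathcal H$. Suppose also that*
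$$p_e(S=s\mid Y=y)\ge\kappa,\qquad p_e(dz)\ge\kappa\,\bar p(dz),\qquad \operatorname{Var}_{e\sim\Pi}D_e(s,s')\ge\kappa$$
*for almost every $e$, all $y$ and all $s\neq s'$. There are $\gamma$ and $C=\operatorname{poly}(1/\kappa)$, depending only on $\kappa$, such that with probability at least $1-\delta$,*
$$\|\hat f-f^*\|^2\le C\,\frac{\log(4|\mathcal H|/\delta)}{N}.$$
*For fixed $\kappa\le1/4$, the order $\min\{1,\log|\mathcal H|/N\}$ cannot be improved in the worst case, even by a learner that observes $Z$.*

The bound transfers out of distribution. Take any test environment with $p_{\rm te}(dz)\le\Gamma\bar p(dz)$ and an arbitrary spurious mechanism. Then $p_{\rm te}(dx)\le(\Gamma/\kappa)\,\bar p(dx)$, so the squared error grows by at most the factor $\Gamma/\kappa$.

The couplings of Proposition 2 meet these hypotheses with $|\mathcal H|=2$ and some $\kappa>0$. The fourth sample thus takes the problem from impossible to solvable at the oracle rate.

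### 4.2 Continuous spurious features

For general $S$, the decoder only has to quantize it.

**Theorem 4.** *Suppose that $(f^*,\psi^*)\in\mathcal H$, where $\psi^*$ is a function of $S$ and $|D_e(s,s')|\le\eta\le1$ whenever $\psi^*(s)=\psi^*(s')$. Suppose also that*
$$|\lambda_e|\le\log\tfrac1\kappa,\qquad \kappa\,\bar p(dx)\le p_e(dx)\le\tfrac1\kappa\,\bar p(dx),\qquad \operatorname{Var}_eD_e(s,s')\ge\kappa\,\mathbb E_eD_e(s,s')^2$$
*for almost every $e$ and all $s,s'$. With probability at least $1-\delta$, the estimator of Appendix A.7 satisfies*
$$\|\hat f-f^*\|^2\le C\Big(\sqrt\eta+K\Big(\frac{\log(2K|\mathcal H|/\delta)}{N}\Big)^{1/16}\Big),$$
*where $C$ depends only on $\kappa$.*

For example, let $S\in[0,1]^k$ with uniformly Lipschitz $\lambda_e$. Rounding candidate decoders to a grid gives $K\asymp\eta^{-k}$. The resulting rate is $N^{-1/(32k+16)}$ up to logarithms, whatever the space of invariant features.

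## 5 Related works

**Invariant and causal representation learning.** Rosenfeld et al. (2021) showed that IRM can fail under nonlinear mixing. Positive identification results include Lu et al. (2021), Kong et al. (2022), Li et al. (2023) and Ng et al. (2026). Montagna and Locatello (2026) identify causal graphs from two auxiliary environments. These results take each environment's distribution as given. Our uniqueness step uses differences of log-densities across environments, a standard device in this literature (Khemakhem et al., 2020). The additive split of the logit into stable and unstable parts appears in Jiang and Veitch (2022) and Eastwood et al. (2023).

**Learning from small groups.** The closest work is Guo et al. (2023). They recover a causal graph from two samples per environment, assuming observed causal variables, independently drawn mechanisms and faithfulness. Our variables are latent, and our mechanisms may be dependent. Aliakbarpour et al. (2024) learn shared representations from very few samples per task, with the aim of adapting to new labeled tasks. Vandermeulen and Scott (2019) prove that identifying an arbitrary $m$-component mixture takes groups of size $2m-1$. Our threshold does not grow with the number of environments.

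**Eliminating nuisance parameters.** Several of our tools are classical. The weight in (4) is a form of pairwise conditional likelihood (Liang and Qin, 2000), and $\xi_{ij}$ is the conditional logit residual (Chamberlain, 1980). Measuring squared dependence with four samples underlies kernel independence tests (Gretton et al., 2007). Step 1 is selection by pairwise tests (Birgé, 2006), and Step 2 adapts von Neumann's (1951) method for unbiasing a coin. Our contributions are the exact threshold, the construction in Proposition 2, and the statistic (5) with its guarantees.

## 6 Discussion

**Limitations of the threshold.** The lower bound is a worst-case statement. Particular couplings, or families with more structure, can be identified from smaller groups. The sufficiency results rely on the conditional independence in (1).

**Limitations of the estimators.** The finite-sample results use binary labels, four labels per group, and a finite class containing the truth. Step 1 takes $O(N|\mathcal H|^2)$ evaluations, and we prove nothing about gradient-based versions. We do not claim that the exponent in Theorem 4 is optimal.

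## 7 Conclusion

Invariant covariate shift raises the number of samples needed per environment from two to four, and the two extra samples need no labels. No estimate of the invariant feature density is required. For binary labels and discrete spurious features, four labeled samples per environment already give the rate available to a learner that is handed the invariant features.

## A Proofs

We use two standard facts about standard Borel spaces. Radon–Nikodym derivatives of kernels have jointly measurable versions. An injective Borel map has a Borel inverse on its image (Kechris, 1995, §15.A).

### A.1 Proof of Proposition 1

Equation (4) says that the measure
$$\frac{q(y\mid z')}{q(y\mid z)+q(y\mid z')}\;p_e(dz,ds,dy)\,p_e(dz')$$
is symmetric in $(z,z')$. The denominator is symmetric, so (4) is equivalent to (2). Equation (3) says that $p_e(dy)=q_e(y)\,\nu(dy)$, where $q_e(y)=\int q(y\mid z)\,p_e(dz)$. Both statements follow from (1).

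Conversely, integrate $z'$ out of (2) and apply (3):
$$q_e(y)\,p_e(dz,ds,dy)=q(y\mid z)\,p_e(dz)\,p_e(ds,dy)=q_e(y)\,p_e(dz)\,q(y\mid z)\,\nu(dy)\,p_e(ds\mid y).$$
Both sides of (1) are concentrated on $\{0<q_e(y)<\infty\}$. Dividing by $q_e(y)$ gives (1). ∎

### A.2 Proof of Theorem 1

(a) Fix a splitting. Equations (3) and (4) assert equalities of finite measures. It is therefore enough to check them for the indicators of countable generating algebras.

This gives countably many bounded functions $g_j$ of one labeled and one unlabeled sample. The splitting explains $p_e$ if and only if all their means $m_j(e)$ vanish. Hence it explains $\Pi$ if and only if $\mathbb E_e\,m_j(e)^2=0$ for every $j$. Samples are independent given $e$, so
$$\mathbb E_e\,m_j(e)^2=\mathbb E\big[g_j(X_1,Y_1,X_3)\,g_j(X_2,Y_2,X_4)\big].$$
The right side depends only on the law of a $(2,2)$-group.

(b) Fix a splitting and a law $p_0(dz)$, and put $p_0(dz,dy)=p_0(dz)\,q(y\mid z)\,\nu(dy)$. The splitting explains $p_e$ with $p_e(dz)=p_0(dz)$ if and only if
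$$\mathbb E_{p_e}\Big[\chi(Y)-\int\chi\,dp_0\Big]=0\quad\text{and}\quad\mathbb E_{p_e}\Big[\varphi(Z,S,Y)-\int\varphi(z,S,Y)\,p_0(dz\mid Y)\Big]=0$$
for all bounded $\chi,\varphi$. Indeed, these equations say that $p_e=p_0(dy)\,p_0(dz\mid y)\,p_e(ds\mid y)$. Each involves a single labeled sample, so the argument of (a) needs only two. ∎

### A.3 Proof of Theorem 2

**Sufficiency.** Let $(\Pi,d)$ and $(\tilde\Pi,\tilde d)$ be couplings in the relevant family with the same group law. They have the same pooled law $\bar p$. After discarding samples or labels, Theorem 1 shows that both splittings explain both laws.

Work under $\Pi$. Overlap provides positive densities $p_e(s\mid y)$ and $p_e(\tilde s\mid y)$ with respect to the pooled laws of $S$ and $\tilde S$. By (1) and injectivity, for almost every $(e,x,y)$,
$$p_e(y\mid x)=\frac{q(y\mid z)\,p_e(s\mid y)}{c_e(x)}=\frac{\tilde q(y\mid\tilde z)\,p_e(\tilde s\mid y)}{\tilde c_e(x)},\tag{6}$$
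where $c_e,\tilde c_e$ are normalizers. All factors are positive and finite almost everywhere.

For a function $F(e,y)$, let $[F]$ denote
$$F(e,y)-F(e,y')-F(e',y)+F(e',y'),$$
viewed as an element of the Polish space $L^0((\Pi\otimes\nu)^2)$. By Fubini's theorem, $[F]=0$ exactly when $F=a(e)+b(y)$ almost everywhere.

Put $T(s)=[\log p_e(s\mid y)]$ and $\tilde T(\tilde s)=[\log p_e(\tilde s\mid y)]$. These maps are Borel, and (6) gives $T(S)=\tilde T(\tilde S)$ almost surely. Diversity says that $T$ is injective on a set of full measure. Hence $S$ is almost surely a function of $\tilde S$. The same argument under $\tilde\Pi$ shows that $\tilde S$ is a function of $S$.

So $(S,Y)$ and $(\tilde S,Y)$ generate the same $\sigma$-field up to null sets. Both $p_e(s\mid y)$ and $p_e(\tilde s\mid y)$ are the derivative of $p_e$ with respect to $\bar p(dx)\,p_e(dy)$ on this $\sigma$-field, so they agree. By (6), $q(\cdot\mid z)$ and $\tilde q(\cdot\mid\tilde z)$ are proportional for almost every $x$. Both are probability densities, so they are equal.

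**Two labels are necessary.** Let $x=(u,w)\in\{\pm1\}^2$ and $\bar y=2y-1$. For a uniform sign $\tau$, put
$$p_\tau(x,y)=\tfrac18\big(1+\tfrac12u\bar y\big)\big(1+\tfrac12\tau w\bar y\big).$$
With $z=u$ and $s=w$, this is a regular shift-free coupling with $f^*=\frac12+\frac u4$.

Let $\zeta$ be independent of $\tau$ and uniform on a small ball about $0$ in $\{\zeta\in\mathbb R^{\mathcal X}:\sum_x\zeta(x)=0\}$. Put
$$\tilde p_{\tau,\zeta}(x,y)=p_\tau(x,y)+\bar y\,\zeta(x).$$
These distributions are positive and have uniform labels. They form a shift-free coupling with constant $\tilde z$, with $\tilde s=x$, and with $\tilde f^*=\frac12$.

For $x\ne x'$, the function $D_e(x,x')$ is continuous in $\zeta$ and strictly increasing in the direction $\mathbf 1_x-\mathbf 1_{x'}$. So this coupling is regular too.

Finally, $\tilde p_{\tau,\zeta}(x)=p_\tau(x)$ and $\mathbb E_\zeta\,\tilde p_{\tau,\zeta}=p_\tau$. Groups with at most one label thus have the same law in the two couplings, for every $n_U$.

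**Four samples are necessary in (a).** A group with $n_L+n_U\le3$ is a marginal of a $(3,0)$-group, so Proposition 2 applies. ∎

### A.4 Proof of Proposition 2

Write $x=(u,a,v,b,w)$. Let $n(u\mid y)$ equal $1-\epsilon$ if $u=2y-1$, and $\epsilon$ otherwise. An environment consists of independent uniform signs $\rho_{+1},\rho_{-1},\sigma_{+1},\sigma_{-1},\tau$ and an independent $r$, uniform on $\{0,\sqrt2\}$. Define
$$p_e(x,y)=\tfrac1{16}\,n(u\mid y)\,n(v\mid y)\,(1+t\rho_ua)\,B,\qquad B=1+tr\sigma_vb+y\,t\tau w\,(r+t\sigma_vb).$$
Since $2\sqrt2\,t+t^2<1$, every $p_e$ is positive. It has the form (1) with $z=(u,a)$, $s=(v,b,w)$ and
$$p_e(z)=\tfrac14(1+t\rho_ua),\qquad q(y\mid z)=n(u\mid y),\qquad p_e(S=s\mid y)=\tfrac14\,n(v\mid y)\,B.$$
This is the first coupling. The second is its image under the exchange $(u,a)\leftrightarrow(v,b)$. Overlap and property 2 are immediate.

**Triples agree.** The factor $B$ is affine in $r$. It is unchanged when $r,\sigma_{\pm1},\tau$ are all negated. Thus $\prod_{i=1}^3p_e(x_i,y_i)$, averaged over the signs, is an even polynomial in $r$ of degree at most three. It is therefore affine in $r^2$.

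Since $\mathbb Er^2=1$, the law of a triple is unchanged if we set $r=1$. In that case
$$B=(1+t\sigma_vb)(1+y\,t\tau w),$$
and the law of a triple is symmetric under the exchange. This proves property 1.

**Diversity.** Up to a term that does not depend on $e$,
$$\lambda_e(s)=\log\big(1+\tau\,k(s)\big),\qquad k(s)=w\,t\,\frac{r+t\sigma_vb}{1+tr\sigma_vb}.$$
If $k(s)\ne k(s')$ for some $(r,\sigma)$, then flipping $\tau$ changes the sign of the difference of the two logarithms. So $D_e(s,s')$ is not constant.

If $w\ne w'$, take $r=\sqrt2$, which gives $k(s)$ and $k(s')$ opposite signs. If $w=w'$ and $(v,b)\ne(v',b')$, take $r=0$ and choose $\sigma$ with $\sigma_vb\ne\sigma_{v'}b'$.

**Test environments.** Use $\frac1{16}n(u\mid y)\,n(-v\mid y)$ for the first splitting and $\frac1{16}n(-u\mid y)\,n(v\mid y)$ for the second. The invariant classifiers read $u$ and $v$ respectively, and each has error $\epsilon$. The two distributions differ by $y\mapsto1-y$, so the errors of any classifier on them sum to one. ∎

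### A.5 Two lemmas

Below, $c$ and $C$ are positive constants that may change from line to line, with $1/c$ and $C$ at most polynomial in $1/\kappa$. An unadorned $\mathbb E$ refers to a group with $e\sim\Pi$, so the expected sum of a statistic over the $N$ groups is $N$ times its mean. Write $D_{ij}=D_e(S_i,S_j)$ and $h^*=(f^*,\psi^*)$.

**Lemma A.1.** *Suppose that $|\lambda_e|\le\log(1/\kappa)$, and let $\overline W=\mathbb E[W\mid e,X_1,\dots,X_4]$.*

*(i) If $f=f^*$, then $|\overline W|\le|D_{12}|$.*

*(ii) If $\tilde f=f^*$, then $\overline W=\omega\,(D_{12}-\Delta)(D_{34}-\Delta)$ for some random $\omega\in[c,1]$.*

*Proof.* Condition on $e$ and the features. By (1), the labels are independent with logits $\ell^*_i+\lambda_e(S_i)$. The conditional mean of $\xi_{ij}(\theta)$ is therefore
$$\mathbb P(Y_i\ne Y_j\mid e,X_i,X_j)\,\big(\operatorname{sig}(\ell^*_i-\ell^*_j+D_{ij})-\operatorname{sig}\theta\big).$$
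All logits involved are $O(\log(1/\kappa))$. By the mean value theorem, this mean equals $\ell_i^*-\ell_j^*+D_{ij}-\theta$ times a factor in $[c,1]$.

The two factors of $W$ are conditionally independent and bounded by one. In (i), the first factor has $\theta=\ell_1^*-\ell_2^*$. In (ii), both have $\theta=\ell_i^*-\ell_j^*+\Delta$. ∎

**Lemma A.2.** *Let $V_i\in[-2,2]$ be independent, with $\sum\mathbb EV_i^2\le A\sum\mathbb EV_i$ for some $A\ge1$. With probability at least $1-e^{-\Lambda}$,*
$$\sum V_i\ge\tfrac12\sum\mathbb EV_i-2A\Lambda.$$

*Proof.* Put $\theta=1/(2A)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\mathbb E\,e^{-\theta\sum V_i}\le e^{-\theta\sum\mathbb EV_i/2}$. Apply Markov's inequality. ∎

### A.6 Proof of Theorem 3

Let $\Lambda=\log(4|\mathcal H|/\delta)$. We use four families of at most $|\mathcal H|$ events, each failing with probability at most $e^{-\Lambda}$. The hypotheses imply
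$$K\le1/\kappa,\qquad|\lambda_e|\le\log(1/\kappa),\qquad p_e(dx)\ge\kappa^2\,\bar p(dx).$$

**Decoding errors cause false matches.** Define
$$\operatorname{err}(\psi)=\min_\pi\bar p\big(\psi(X)\ne\pi(S)\big),\qquad m(\psi)=\bar p^{\otimes2}(\psi_1=\psi_2,\ S_1\ne S_2),$$
where $\pi$ ranges over permutations of $[K]$.

For each $s$, choose a value $\pi(s)$ with $\bar p(S=s,\psi=\pi(s))\ge\kappa/K\ge\kappa^2$. If this map is not injective, then $m(\psi)\ge\kappa^4$. If it is injective, then
$$m(\psi)\ge\kappa^2\sum_s\bar p(\psi=\pi(s),\,S\ne s)\ge\kappa^2\operatorname{err}(\psi).$$
In both cases $m(\psi)\ge\kappa^4\operatorname{err}(\psi)$.

**The truth exposes every bad decoder.** Let $\tilde h=h^*$. On $\{J=1\}$ we have $D_{34}=D_{12}$, and $\mathbb P(J=1\mid e,X_1,X_2)\ge\kappa^2$. Lemma A.1(ii) and the lower bound on $p_e(dx)$ give
$$\mathbb E[IJW]\ge c\,\mathbb E\big[I\,(D_{12}-\Delta)^2\big]\ge c\int I\;\mathbb E_e\big(D_e(s_1,s_2)-\Delta\big)^2\,d\bar p^{\otimes2}.$$
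Since $\Delta$ does not depend on $e$, the inner expectation is at least $\operatorname{Var}_eD_e(s_1,s_2)$. This is at least $\kappa$ when $I=1$. Hence $\mathbb E[IJW]\ge c\,m(\psi)\ge c_1\operatorname{err}(\psi)$ for a constant $c_1\le1$.

If $I=1$, at least one of the first two samples is decoded wrongly, so $\mathbb EI\le2\operatorname{err}(\psi)$. Set $\gamma=c_1/4$. Then $I(JW-\gamma)$ has mean at least $\frac{c_1}2\operatorname{err}(\psi)$ and second moment at most $8\operatorname{err}(\psi)$. By Lemma A.2, for all $h$,
$$G(h,h^*)\ge cN\operatorname{err}(\psi)-C\Lambda.$$

**No challenger exposes the truth.** Let $h=h^*$. On $\{I=1\}$ we have $D_{12}=0$, so $\mathbb E[IJW]=0$ by Lemma A.1(i). Thus $-I(JW-\gamma)$ has mean $\gamma\,\mathbb EI$ and second moment at most $4\,\mathbb EI$. Lemma A.2 gives $G(h^*,\tilde h)\le C\Lambda$ for all $\tilde h$.

The minimizer $\hat h$ in Step 1 satisfies $G(\hat h,h^*)\le\max_{\tilde h}G(h^*,\tilde h)$. Therefore
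$$\operatorname{err}(\hat\psi)\le C\Lambda/N.\tag{7}$$

**The filter removes the spurious correlation.** Let $F_\psi=\mathbf 1\{\psi_1=\psi_2,\ Y_1=Y_3\ne Y_2\}$. Multiplying the probabilities for the first three samples gives
$$\mathbb P(F_{\psi^*}=1,\ Z_1\in dz,\ S_1=s,\ Y_1=y\mid e)=p_e(dz)\,q(y\mid z)\prod_{y'\in\{0,1\}}p_e(S=s,Y=y').$$
The product does not depend on $y$ and is at least $\kappa^4$. Hence $\mathbb E[Y_1\mid X_1,F_{\psi^*}=1]=f^*(X_1)$. It follows that
$$V_f=F_{\psi^*}\big[(Y_1-f_1)^2-(Y_1-f_1^*)^2\big]$$
satisfies $\mathbb EV_f=\mathbb E[F_{\psi^*}(f_1-f_1^*)^2]\ge\kappa^4\|f-f^*\|^2$ and $\mathbb EV_f^2\le4\,\mathbb EV_f$. By Lemma A.2, for all $f$,
$$\sum V_f\ge cN\|f-f^*\|^2-C\Lambda.\tag{8}$$

For each $\psi$, the number of groups with $F_\psi\ne F_{\psi^*}$ has mean at most $2N\operatorname{err}(\psi)$. By the Chernoff bound it is at most $4N\operatorname{err}(\psi)+\Lambda$. For $\hat\psi$, this is at most $C\Lambda$ by (7).

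Since $\hat f$ minimizes the loss filtered by $F_{\hat\psi}$, we get $\sum V_{\hat f}\le C\Lambda$. Together with (8), this proves the upper bound.

**Optimality.** Let $Z$ be uniform on $k$ points, and let $S$ be generated from $Y$ as $w$ is under $p_\tau$ in Appendix A.3. Take the $2^k$ predictors $f(z)=\frac12\pm\beta$, each paired with the true decoder. Here $\beta=c_0\min\{1,\sqrt{k/N}\}$ for a small absolute constant $c_0$. The hypotheses hold with $\kappa=1/4$.

The data are a known randomization of $4N$ independent pairs $(Z,Y)$. Two predictors that differ at one point give data laws at Kullback–Leibler divergence $O(N\beta^2/k)=O(c_0^2)$. Under a uniform prior, any estimator therefore gets each of the $k$ signs wrong with probability bounded away from zero. This is Assouad's argument (Tsybakov, 2009). The expected squared error is $\Omega(\beta^2)=\Omega(\min\{1,k/N\})$. ∎

### A.7 Proof of Theorem 4

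**The estimator.** For a candidate $h$, let $L=(Y-f(X))^2$. For a challenger $\tilde h$ and $i,j,k\in[K]$, define
$$I_{ijk}=\mathbf 1\{\psi_1=\psi_2=i,\ \tilde\psi_1=\tilde\psi_3=j,\ \tilde\psi_2=\tilde\psi_4=k\},$$
$$M^i_{12}=Y_1Y_2\,\mathbf 1\{\psi_1=i\}\,(L_1-L_2),$$
and define $M^i_{34}$ likewise from the last two samples.

Let $\varepsilon=C\sqrt{\log(2K|\mathcal H|/\delta)/N}$. Call $h$ *feasible* if the sample averages of $I_{ijk}(W-\eta)$ and $M^i_{12}M^i_{34}$ are at most $\varepsilon$ for all $\tilde h,i,j,k$. Return the feasible candidate with the smallest average of $L_1$, or any candidate if none is feasible.

By Hoeffding's inequality, with probability at least $1-\delta$ all these averages are within $\varepsilon$ of their means. We work on this event. We may assume $\varepsilon\le1$.

**The truth is feasible.** We have
$$\mathbb E[M^i_{12}\mid e]=p_e(Y=1)^2\operatorname{Cov}_{p_e}\big(\mathbf 1\{\psi=i\},L\mid Y=1\big).\tag{9}$$
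For $h^*$ this vanishes, because $Z$ and $S$ are independent given $Y$. Also $\mathbb E[I_{ijk}(W-\eta)]\le0$ by Lemma A.1(i).

**A feasible decoder captures $\lambda_e$.** Fix a feasible $h$ and take $\tilde h=h^*$. On $\{I_{ijk}=1\}$ we have $|D_{34}-D_{12}|\le2\eta$. Lemma A.1(ii) then gives $\overline W\ge c(D_{12}-\Delta)^2-C\eta$. Moreover,
$$\mathbb E_e(D_e-\Delta)^2\ge\operatorname{Var}_eD_e\ge\kappa\,\mathbb E_eD_e^2.$$
Feasibility and the two bounds on $p_e(dx)$ yield
$$\int I_{ijk}\;\mathbb E_eD_e(s_1,s_2)^2\,d\bar p^{\otimes4}\le C\eta\int I_{ijk}\,d\bar p^{\otimes4}+C\varepsilon.\tag{10}$$

Let $Q$ be the law of $(X_1,X_2)$ obtained by drawing $X_1\sim\bar p$ and then $X_2\sim\bar p(\cdot\mid\psi=\psi_1)$. Both marginals of $Q$ equal $\bar p$. Divide (10) by
$$\bar p(\psi=i)\,\bar p(\psi^*=j)\,\bar p(\psi^*=k).$$
This turns both integrals into $Q$-integrals over $\{\psi_1=i,\psi_1^*=j,\psi_2^*=k\}$.

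Sum over the triples $(i,j,k)$ for which all three probabilities are at least $\beta$. The remaining triples have total $Q$-mass at most $3K\beta$. Hence
$$\mathbb E_e\int D_e^2\,dQ\le C\big(\eta+K\beta+K^3\beta^{-3}\varepsilon\big).$$
Let $\lambda_e^\psi=\mathbb E_{\bar p}[\lambda_e(S)\mid\psi(X)]$. Then $\int D_e^2\,dQ=2\|\lambda_e-\lambda_e^\psi\|^2$. Choosing $\beta=K^{1/2}\varepsilon^{1/4}$ gives
$$\mathbb E_e\|\lambda_e-\lambda_e^\psi\|\le C\big(\sqrt\eta+K\varepsilon^{1/8}\big).\tag{11}$$

**The risk controls the distance to $f^*$.** Let $R_e$ be the square-loss risk under $p_e$. Let $R_e^\circ$ be the risk under
$$p_e^\circ=e^{-y\lambda_e(s)}\,p_e=p_e(dz)\,q(y\mid z)\,p_e(ds\mid 0).$$
Under $p_e^\circ$, the law of $(Z,Y)$ is unchanged and $f^*$ is the Bayes predictor. Since $p^\circ_e\ge\kappa p_e$,
$$\mathbb E_eR_e^\circ(f)\ge\mathbb E_eR_e(f^*)+\kappa\|f-f^*\|^2.\tag{12}$$
Since $\mathbb E_{p_e}[e^{-\lambda_e(S)}\mid Y=1]=1$, we also have
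$$R_e^\circ(f)-R_e(f)=p_e(Y=1)\operatorname{Cov}_{p_e}\big(e^{-\lambda_e(S)},L\mid Y=1\big).$$

Replacing $\lambda_e$ by $\lambda^\psi_e$ changes this covariance by at most $C\|\lambda_e-\lambda_e^\psi\|$. The function $e^{-\lambda_e^\psi}$ is a combination of the indicators $\mathbf 1\{\psi=i\}$ with coefficients at most $1/\kappa$. By (9), the new covariance is at most $C\sum_i|\mathbb E[M_{12}^i\mid e]|$ in absolute value. Feasibility gives
$$\mathbb E_e\big(\mathbb E[M^i_{12}\mid e]\big)^2=\mathbb E[M^i_{12}M^i_{34}]\le2\varepsilon.$$
Combining these bounds with (11) and (12), every feasible $h$ satisfies
$$\kappa\|f-f^*\|^2\le\mathbb E_eR_e(f)-\mathbb E_eR_e(f^*)+C\big(\sqrt\eta+K\varepsilon^{1/8}\big).$$
For $\hat f$, the risk difference is at most $2\varepsilon$, because $h^*$ is feasible. ∎
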